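\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\V}{\mathcal V_p}
\newcommand{\X}{\mathcal X}
\newcommand{\Fc}{\mathcal F_c(\R^p)}
\newcommand{\Kc}{\mathcal K_c(\R^p)}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Depth profiles and approximate support medians\\ for multivariate fuzzy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A support median is a fuzzy set whose support function is a median of the support function of the data, in every direction and at every level. One always exists on the line, but not in $\R^p$ for $p>1$. We determine, up to absolute constants, how close to a support median one can always come. For fuzzy random variables in $\R^p$ with $m$ membership grades (random compact convex sets if $m=1$), the largest univariate Tukey depth that can be guaranteed at all levels, outside a fraction $\delta\le 1/3$ of the directions, has order $1/\min\{p,\log(m/\delta)\}$. More generally, let $q_1\ge\dots\ge q_p$. A single fuzzy set with depth at least $q_i$ outside a fraction $e^{-i}$ of the directions, for every $i$, always exists if $q_1\min\{p,\log m\}+q_1+\dots+q_p$ is below an absolute constant, and may fail to exist if it is above another. For fixed $m$, this yields an exact integral test for dimension-free bounds on integrated depth medians. For trapezoidal fuzzy data, we show that the maximal modified simplicial depth is $1-\exp(-\Theta(\sqrt p))$ in the worst case.
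\end{abstract}

\section{Introduction}

A depth function measures how central an object is in a distribution, and its maximizers serve as medians. The name is deserved only if the maximizers are in fact deep. On the line, a median leaves probability at least $1/2$ on each side. For random vectors in $\R^p$, Rado's centerpoint theorem \cite{Rado} guarantees a point of Tukey depth $1/(p+1)$, and no more can be guaranteed.

For fuzzy numbers, medians were proposed by Grzegorzewski \cite{Grz} and by Sinova et al.\ \cite{Sin}. Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an \cite{GNT} showed that both are \emph{support medians}: their support function is a univariate median in every direction and at every level. They proved that, for $p=1$, the support medians are the maximizers of the fuzzy Tukey depth. They are also the $L^1$-medians in the integrable case, and the maximizers of the fuzzy simplicial depths in the continuous case. The same paper gives three points in the plane with no support median, and proposes depth medians as the replacement for $p>1$. It leaves open how much of the median property such a replacement can keep.

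We answer that question, up to absolute constants, for fuzzy data with finitely many membership grades. No moments, symmetry or continuity are assumed. If there are $m$ grades and a fraction $\delta\le1/3$ of the directions may be discarded, the dimension in the centerpoint theorem is replaced by
\[
\min\{p,\log(m/\delta)\}.
\]
A median should not depend on a tolerance $\delta$, so we ask which guarantees one fuzzy set can meet for all tolerances together. The best guarantees for the separate values of $\delta$ turn out to be incompatible. They draw on a common budget, which our main theorem identifies. A second theorem covers piecewise linear fuzzy data, such as triangular and trapezoidal data, when levels are averaged as well as directions.

Several lines of work are related. Replacing all directions by random ones gives the random Tukey depth \cite{CN,Dyc}, and averaging over directions gives integrated depths \cite{CF,RDL}. Briend, Lugosi and Oliveira \cite{BLO} show that points of intermediate Tukey depth have univariate depth near $1/2$ in most directions, when the data are isotropic log-concave vectors of high dimension. Here the data are sets with an arbitrary law, and log-concavity enters only through the law of the directions. The no-dimension theorems of \cite{ABMT} remove the dimension at the price of a metric error, whereas our statements involve only probabilities. Depths for random sets are studied in \cite{CLM}.

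Section \ref{prel} fixes notation and recalls the tools we use. Depth profiles are defined in Section \ref{defs}. The results are stated in Section \ref{main} and proved in Section \ref{proofs}. Section \ref{disc} discusses their scope.

\section{Preliminaries}\label{prel}

We write $\Kc$ for the non-empty compact convex subsets of $\R^p$, and $s_K(u)=\max_{x\in K}\langle x,u\rangle$, $u\in\R^p$, for the support function of $K\in\Kc$. The uniform probability on the unit sphere $\Sp$ is $\V$, Lebesgue measure on $[0,1]$ is $\nu$, and the standard Gaussian measure on $\R^p$ is $\gamma$. For a cone $E$ we put $\V(E)=\V(E\cap\Sp)=\gamma(E)$. The total mass of a measure $\mu$ is $|\mu|$. Logarithms are natural.

\subsection{Fuzzy random variables}

The class $\Fc$ consists of the functions $A:\R^p\to[0,1]$ all of whose levels belong to $\Kc$. The levels are $A_\alpha=\{A\ge\alpha\}$ for $\alpha>0$, and $A_0$ is the closure of $\{A>0\}$. We put $s_A(u,\alpha)=s_{A_\alpha}(u)$. A fuzzy random variable $\X$ is an $\Fc$-valued map whose levels $\X_\alpha$ are random compact sets \cite{Mol}. Its support function is jointly measurable \cite{AT}.

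We say that $\X$ has \emph{$m$ grades} if its membership functions take values in a fixed set $\{0,\alpha_1,\dots,\alpha_m\}$, where $0<\alpha_1<\dots<\alpha_m=1$. Not every grade has to occur. Random compact convex sets are the case $m=1$.

We say that $\X$ is \emph{piecewise linear with $r$ pieces} if $[0,1]$ splits into $r$ fixed intervals on each of which every function $\alpha\mapsto s_{\X(\omega)}(u,\alpha)$ is affine. This includes variables with $r$ grades. The case $r=1$ is that of \emph{trapezoidal} data, for which $\X_\alpha=(1-\alpha)\X_0+\alpha\X_1$.

\subsection{Depth functions}

The univariate Tukey depth of $A$ in direction $u$ at level $\alpha$ is
\[
H_{u,\alpha}(A;\X)=\min\bigl\{\PP(s_\X(u,\alpha)\le s_A(u,\alpha)),\ \PP(s_\X(u,\alpha)\ge s_A(u,\alpha))\bigr\}.
\]
We put $H_u=\inf_\alpha H_{u,\alpha}$ and omit $(A;\X)$ when it is clear. The fuzzy Tukey depth \cite{GNT1} is $D_{FT}=\inf_{u\in\Sp}H_u$. The set $A$ is a \emph{support median} \cite{GNT} if $H_u\ge1/2$ for every $u$. A \emph{$D$-median} is a maximizer of $D(\cdot;\X)$ over $\Fc$.

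The modified simplicial depth \cite{GNT2} can be written as
\[
D_{mS}(A;\X)=1-\int\bigl[\PP(s_\X>s_A)^{p+1}+\PP(s_\X<s_A)^{p+1}\bigr]\,d(\V\otimes\nu),
\]
with the support functions evaluated at $(u,\alpha)$. Hence
\begin{equation}\label{ms}
\int(1-H_{u,\alpha})^{p+1}d(\V\otimes\nu)\le1-D_{mS}\le2\int(1-H_{u,\alpha})^{p+1}d(\V\otimes\nu).
\end{equation}

For a random compact convex set $Y$, Fatou's lemma shows that $\PP(s_Y(u)\le s_K(u))$ and $\PP(s_Y(u)\ge s_K(u))$ are upper semicontinuous in $(u,K)$, for the Hausdorff metric on $\Kc$. In particular, $H_u$ is upper semicontinuous in $u$.

\subsection{Log-concave measures}

By a log-concave probability we mean one with a log-concave density. Let $\pi$ be such a measure. Its images under surjective linear maps are log-concave, and
\begin{equation}\label{pl}
\pi\Bigl(\frac{B_1+\dots+B_n}{n}\Bigr)\ge\prod_{i=1}^n\pi(B_i)^{1/n}
\end{equation}
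for convex sets $B_i$ \cite{Pre}. By the Carbery--Wright inequality in degree one \cite{CW}, there is an absolute constant $C_1$ such that every non-zero linear functional $\xi$ satisfies
\begin{equation}\label{cw}
\pi\{|\xi|\le t\|\xi\|_{L^2(\pi)}\}\le C_1t,\qquad t>0.
\end{equation}

\section{Definition of depth profiles and integrated depths}\label{defs}

Tukey depth records only the worst direction. To describe how far $A$ is from being a support median, we consider the whole distribution of $H_u$ under $\V$.

\begin{definition}
A \emph{depth profile} is a sequence $q=(q_1,\dots,q_p)$ with $1\ge q_1\ge\dots\ge q_p\ge0$. A fuzzy set $A$ \emph{attains} $q$ for $\X$ if
\[
\V\{u:H_u(A;\X)<q_i\}\le e^{-i},\qquad i=1,\dots,p.
\]
The \emph{cost} of $q$ for $m$ grades is
\[
\kappa_m(q)=q_1\min\{p,\log m\}+q_1+\dots+q_p.
\]
\end{definition}

A median that takes this distribution into account is obtained by penalizing the shallow directions.

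\begin{definition}\label{dphi}
Let $\varphi:(0,1]\to[0,\infty)$ be continuous and non-increasing, and put $\varphi(0)=\varphi(0+)\in[0,\infty]$. The associated \emph{integrated depth} is
\[
D_\varphi(A;\X)=\Bigl(\int e^{\varphi(H_u(A;\X))}\,d\V(u)\Bigr)^{-1}.
\]
\end{definition}

The following elementary bound is a useful benchmark.

\begin{example}\label{bench}
Let $\X'$ be an independent copy of $\X$. For each $(u,\alpha)$, the event $H_{u,\alpha}(\X';\X)<\eta$ has probability at most $2\eta$. By Fubini's theorem, some value $A$ of $\X$ satisfies $(\V\otimes\nu)\{H_{u,\alpha}<\eta\}\le2\eta$.
\end{example}

\section{Main results}\label{main}

The cost of a profile decides, up to a constant factor, whether it can always be attained.

\begin{theorem}\label{profile}
There is an absolute constant $c\in(0,1)$ such that the following holds for all $p,m\ge1$ and every depth profile $q$.
\begin{enumerate}
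\item[(a)] If $\kappa_m(q)\le c$, then for every fuzzy random variable $\X$ in $\R^p$ with $m$ grades there is $A\in\Fc$, with the same grades, that attains $q$ and satisfies $D_{FT}(A;\X)\ge q_p$.
\item[(b)] If $\kappa_m(q)\ge136$, then there is a fuzzy random variable in $\R^p$, with $m$ grades and finitely many values, for which no $A\in\Fc$ attains $q$.
\end{enumerate}
\end{theorem}

For a constant profile, (a) gives Tukey depth of order $1/p$, as in Rado's theorem. Profiles with a single step give the best guarantee at a fixed tolerance.

\begin{corollary}\label{single}
Let $0<\delta\le1/3$. Let $\eta^*$ be the supremum of the $\eta$ such that every $\X$ in $\R^p$ with $m$ grades admits $A\in\Fc$ with $\V\{H_u<\eta\}\le\delta$. Then
\[
\frac{c}{3\min\{p,\log(m/\delta)\}}\le\eta^*\le\frac{272}{\min\{p,\log(m/\delta)\}}.
\]
\end{corollary}

For random convex sets, the exceptional fraction $2\eta$ of Example \ref{bench} is thus reduced to one that is exponentially small in $1/\eta$, in every dimension. At the other extreme, once $m\ge e^p$, discarding a third of the directions does not improve on the order $1/p$.

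Since $\sum1/i$ diverges, the optimal depths of order $1/i$ at the tolerances $e^{-i}$ cannot be combined uniformly in $p$. The next result locates the boundary exactly.

\begin{corollary}\label{test}
Fix $m$, and let $\varphi$ be as in Definition \ref{dphi}. With the infimum taken over all $p$ and all $\X$ in $\R^p$ with $m$ grades,
\[
\inf_{p,\X}\ \sup_{A\in\Fc}D_\varphi(A;\X)>0
\quad\text{if and only if}\quad
\int_0^1\varphi(t)\,dt<\infty.
\]
\end{corollary}

The corresponding medians extend the support medians.

\begin{proposition}\label{medians}
Let $\X$ have $m$ grades. Suppose that $\varphi(0)=\infty$ and that $\varphi$ is strictly decreasing on $(0,1/2]$ and constant on $[1/2,1]$. Then $D_\varphi$-medians exist. If $\X$ has a support median, they are exactly the support medians.
\end{proposition}

For instance, take $\varphi(t)=\min\{t,1/2\}^{-a}$ with $0<a<1$. By Markov's inequality, every $D_\varphi$-median satisfies
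\[
\V\{H_u<\eta\}\le C_{a,m}\exp(-\eta^{-a}),\qquad 0<\eta\le1/2,
\]
with a constant independent of $p$ and $\X$.

Triangular and trapezoidal data have a continuum of grades. For them we obtain a dimension-free bound on the measure of the exceptional pairs $(u,\alpha)$.

\begin{theorem}\label{linear}
There are absolute constants $c',C'>0$ with the following property. If $\X$ is piecewise linear with $r$ pieces and $0<\eta\le1/2$, then some $A\in\Fc$ satisfies
\[
(\V\otimes\nu)\{(u,\alpha):H_{u,\alpha}(A;\X)<\eta\}\le C'\sqrt r\,e^{-c'/\eta}.
\]
\end{theorem}

A support median has modified simplicial depth at least $1-2^{-p}$, by \eqref{ms}. When there is none, the exponent can fall to order $\sqrt p$. For fixed $r$ it cannot fall further.

\begin{corollary}\label{simplicial}
Let $p\ge9$. There are absolute constants $c'',C''>0$ such that every piecewise linear $\X$ in $\R^p$ with $r$ pieces satisfies
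\[
\sup_A D_{mS}(A;\X)\ge1-C''\sqrt r\,e^{-c''\sqrt p}.
\]
Some random polytope $\X$ in $\R^p$ satisfies $\sup_A D_{mS}(A;\X)\le1-e^{-37\sqrt p}$.
\end{corollary}

\begin{remark}
Theorem \ref{linear} can be applied to the empirical law of $n$ independent observations, and the guarantee transfers to the population without any dependence on $p$. Fix $(u,\alpha)$ and put $Z=s_\X(u,\alpha)$. The half-line $\{t:\PP(Z\ge t)<\eta\}$ has probability at most $\eta$. By Chernoff's bound, its empirical probability reaches $2\eta$ with probability at most $e^{-n\eta/3}$. The other tail is symmetric. So, outside a random set of pairs of expected measure at most $2e^{-n\eta/3}$, empirical depth at least $2\eta$ implies population depth at least $\eta$, for all $A$ simultaneously.
\end{remark}

\section{Proofs}\label{proofs}

We first construct deep sets, then the obstructions, and finally derive the remaining statements.

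Suppose that a random linear functional is positive at each of $L$ points with probability at most $\eta$. Then it is positive at their barycenter with probability at most $L\eta$. The first lemma says that a set of log-concave measure $e^{-L}$ behaves like $O(L)$ points. Its proof starts by extracting a diagonally dominant matrix at random, a device familiar from restricted invertibility \cite{BT}.

\begin{lemma}\label{key}
Let $\pi$ be a log-concave probability on $\R^p$ and let $\mu\le\pi$ be a measure. Let $L$ be a positive integer such that $|\mu|\ge e^{-L}$ or $L\ge p$. If $\xi$ is a random linear functional with $\PP(\xi(u)>0)\le\eta$ for $\mu$-almost every $u$, then
\[
\PP\Bigl(\int\xi\,d\mu>-\frac13\int|\xi|\,d\mu\Bigr)\le C_0L\eta,\qquad C_0=80e^8.
\]
\end{lemma}

\begin{proof}
Put $k=5L$, $\varepsilon=e^{-8}$ and $\delta=|\mu|$. Suppose that the event has probability $\beta>C_0L\eta$, and condition on it. Then $\PP(\xi(u)>0)\le\theta:=\eta/\beta<\varepsilon/(16k)$ for $\mu$-almost every $u$. On the event, $\int\xi_+d\mu>\frac13\int|\xi|d\mu$. After multiplying $\xi$ by a positive random number, we may therefore assume that
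\[
\int\xi_+\,d\mu=1,\qquad\int|\xi|\,d\mu\le3,\qquad\Bigl|\int\xi\,d\mu\Bigr|\le1.
\]

\textbf{Step I: a diagonally dominant matrix.}
Take independent copies $\xi_1,\dots,\xi_{2k}$. Let $\mu_j$ be the restriction of $\mu$ to $\{\xi_j>0\}$, and put $\delta_j=|\mu_j|>0$ and $a_{ij}=\int|\xi_i|d\mu_j$. Then $a_{ii}=1$, $\mathrm E\delta_j\le\theta\delta$, and $\mathrm Ea_{ij}\le3\theta$ for $i\ne j$. Hence some realization satisfies
\[
\frac1{2k}\sum_i\sum_{j\ne i}a_{ij}+\sum_j\frac{\delta_j}{\delta}\le8k\theta<\frac\varepsilon2.
\]
At least $k$ of the inner sums over $j\ne i$ are at most $\varepsilon$. Keeping $k$ such indices and relabelling, we obtain
\begin{equation}\label{dom}
\sum_{1\le j\le k,\ j\ne i}a_{ij}\le\varepsilon\quad(1\le i\le k),\qquad\sum_{j=1}^k\delta_j\le\frac{\varepsilon\delta}2.
\end{equation}
Put $\mu_0=\mu/4$, $\delta_0=\delta/4$ and $a_{i0}=\int|\xi_i|d\mu_0\le1$, and let $\xi_0$ be the constant function $1/\delta_0$. The matrix $G=(\int\xi_i\,d\mu_j)_{0\le i,j\le k}$ has unit diagonal. The absolute values of its off-diagonal entries add up to at most $2\varepsilon$ in row $0$, and to at most $\frac14+\varepsilon$ in each other row. By Gershgorin's theorem, $|\det G|\ge2^{-k-1}$.

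In particular, $\xi_1,\dots,\xi_k$ are linearly independent. This is impossible if $L\ge p$, so from now on $\delta\ge e^{-L}$. The map $T=(\xi_1,\dots,\xi_k)$ is onto $\R^k$, and the image of $\pi$ under $T$ has a log-concave density $\rho$.

\textbf{Step II: a volume estimate.}
For $0\le j\le k$, let $h_j$ be the density of the image of $\mu_j/\delta_j$ under $T$, and let $b_j$ be its barycenter. Then $\delta_jh_j\le\rho$, and the $i$th coordinate has absolute mean $a_{ij}/\delta_j$ under $h_j$. A product of Laplace densities maximizes entropy for given absolute means. Thus Jensen's inequality gives
\[
\log\rho(b_j)\ge\int h_j\log\rho\ge\log\delta_j+\int h_j\log h_j
\ge\log\delta_j-\sum_{i=1}^k\log\frac{2e\,a_{ij}}{\delta_j}.
\]
By \eqref{dom} and the arithmetic--geometric mean inequality, $\prod_{j=0}^ka_{ij}\le(\varepsilon/(k-1))^{k-1}$ for $1\le i\le k$. Since $k(k-1)/(k+1)\ge k-2$, it follows that
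\[
\prod_{j=0}^k\rho(b_j)^{1/(k+1)}\ge(2e)^{-k}\Bigl(\frac{k-1}{\varepsilon}\Bigr)^{k-2}\prod_{j=0}^k\delta_j.
\]
Column $j$ of $G$ is $\delta_j(1/\delta_0,b_j)$. So the simplex $\Delta=\conv\{b_0,\dots,b_k\}$ has volume
\[
\vol\Delta=\frac{\delta_0|\det G|}{k!\prod_{j=0}^k\delta_j}.
\]
By log-concavity and Jensen's inequality, the mean of $\rho$ over $\Delta$ is at least the geometric mean of its values at the vertices. The product of the $\delta_j$ cancels, and
\[
1\ge\int_\Delta\rho\ge\frac{\delta}{8(4e)^kk!}\Bigl(\frac{k-1}{\varepsilon}\Bigr)^{k-2}.
\]
As $k!\le k(k-1)^{k-2}$ and $k\ge5$, we get $\delta\le8k(4e)^ke^{-8(k-2)}<e^{-k}$. This contradicts $\delta\ge e^{-L}$.
\end{proof}

The next lemma treats all scales at once. Fix an integer $M\ge4+2\log(C_1+1)$, and define $J$ by $2^J\le p<2^{J+1}$.

\begin{lemma}\label{scales}
Let $W_j=\exp(M2^j)$ for $0\le j<J$, and let $W_J\ge\exp(M2^J)$. Let $\eta_0,\dots,\eta_J\ge0$ satisfy $(1+4MC_0)\sum_j2^j\eta_j<1/4$. Let $\pi$ be a log-concave probability on $\R^p$, let $\mu_0,\dots,\mu_J\le\pi$ be measures, and let $\xi$ be a random linear functional such that
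\begin{enumerate}
\item[(i)] for each $j$, $\PP(\xi(u)\ge0)\le\eta_j$ for $\mu_j$-almost every $u$;
\item[(ii)] $\PP\bigl(\sum_jW_j\int\xi\,d\mu_j\ge0\bigr)\ge1/4$.
\end{enumerate}
Then $|\mu_j|\le(C_1+1)W_j^{-1/2}\le\exp(-2^{j+1})$ for every $j$.
\end{lemma}

\begin{proof}
The second inequality follows from the choice of $M$. We may assume that some $\mu_j$ is non-zero, and then $\PP(\xi\equiv0)\le\sum_j\eta_j$ by (i).

Call $j$ \emph{light} if $j<J$ and $|\mu_j|\le W_j^{-4}$, and \emph{heavy} otherwise. The conclusion holds for light indices. For heavy ones, Lemma \ref{key} applies with $L=4M2^j$. By (ii) and a union bound, there is a realization $\xi\not\equiv0$ with
\[
\sum_jW_j\int\xi\,d\mu_j\ge0
\quad\text{and}\quad
\int\xi\,d\mu_j\le-\frac13\int|\xi|\,d\mu_j\ \text{ for all heavy }j.
\]
Normalize it so that $\|\xi\|_{L^2(\pi)}=1$. By the Cauchy--Schwarz inequality,
\[
\frac13\sum_{j\text{ heavy}}W_j\int|\xi|\,d\mu_j\le\sum_{j\text{ light}}W_j|\mu_j|^{1/2}\le\sum_jW_j^{-1}\le\frac13.
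\]
For heavy $j$ and $t>0$, \eqref{cw} now gives
\[
|\mu_j|\le\pi\{|\xi|\le t\}+\frac1t\int|\xi|\,d\mu_j\le C_1t+\frac1{tW_j}.
\]
Take $t=W_j^{-1/2}$.
\end{proof}

We now build a polytope that reaches a high quantile in prescribed directions and overshoots as little as possible. Lemma \ref{scales} is applied separately on the cell of each vertex. Optimality conditions on such cells also appear in log-concave maximum likelihood estimation \cite{CSS}. Put $c_0=1/(20(1+4MC_0))$.

\begin{proposition}\label{sets}
Let $q$ be a depth profile with $\sum_iq_i\le c_0$, and let $Y$ be a random compact convex set in $\R^p$. There is $K\in\Kc$ such that, with $\tau(u)=\PP(s_Y(u)\ge s_K(u))$,
\[
\PP(s_Y(u)\le s_K(u))\ge\tfrac34\quad\text{and}\quad\tau(u)\ge q_p\qquad\text{for all }u\in\Sp,
\]
and $\V\{\tau<q_i\}\le e^{-i}$ for $i=1,\dots,p$.
\end{proposition}

\begin{proof}
After adding $c_0/p$ to each $q_i$, we may assume that $q_p>0$ and $\sum_iq_i\le2c_0$. Put $\eta_j=q_{2^j}$ for $0\le j\le J$. Then $\sum_j2^j\eta_j\le2\sum_iq_i\le4c_0$, as Lemma \ref{scales} requires. Define the quantiles
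\[
U_j(u)=\max\{t:\PP(s_Y(u)\ge t)\ge\eta_j\},\qquad
Q(u)=\min\{t:\PP(s_Y(u)\le t)\ge\tfrac34\}.
\]
Each $U_j$ is upper semicontinuous and positively homogeneous. Since $Y$ is bounded, there is $R$ with $|U_j(u)|\le R\|u\|$ for all $j$ and $u$. Also $\PP(s_Y(u)\ge Q(u))\ge1/4$.

\textbf{Step I: a convex program.}
Let $(x_l)$ be a dense sequence in $\Sp$ and fix $N$. Take $W_j$ as in Lemma \ref{scales}, with $W_J=N\exp(M2^J)$. Minimize
\[
\Phi(a_1,\dots,a_N)=\sum_{j=0}^JW_j\int_{[0,1]^N}\int_{\R^p}
\Bigl(\max_{l\le N}\bigl(\langle a_l,u\rangle-\tfrac{z_l}N\bigr)-U_j(u)\Bigr)_+d\gamma(u)\,dz
\]
over the vectors $a_l\in\R^p$ with $\langle a_l,x_l\rangle\ge Q(x_l)$. The function $\Phi$ is finite, convex and coercive, so it has a minimizer $(a_l)$.

The variables $z_l$ break ties: for almost every $(u,z)$, the maximum is attained by a single index and differs from every $U_j(u)$. By dominated convergence, we may differentiate $\Phi$ under the integral sign.

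Let $\Gamma_l\subset\R^p\times[0,1]^N$ be the convex set on which $l$ attains the maximum, and let $\lambda_l$ be its $\gamma\otimes dz$-measure. Then $\sum_l\lambda_l=1$. Fix $l$ with $\lambda_l>0$. Let $\pi_l$ be the $u$-marginal of $\lambda_l^{-1}\gamma\otimes dz$ restricted to $\Gamma_l$. It is a log-concave probability. Let $\mu_{jl}\le\pi_l$ be the marginal obtained after restricting further to $\{\langle a_l,u\rangle-z_l/N>U_j(u)\}$. Then
\[
\nabla_{a_l}\Phi=\lambda_l\sum_jW_j\int u\,d\mu_{jl}(u).
\]

Choose a measurable point $Z\in Y$ with $\langle Z,x_l\rangle=s_Y(x_l)$, for instance the one of least norm, and put $\xi=\langle Z-a_l,\cdot\rangle$. With probability at least $1/4$, the point $Z$ satisfies the constraint imposed on $a_l$. In that case minimality gives $\langle\nabla_{a_l}\Phi,Z-a_l\rangle\ge0$. This is hypothesis (ii) of Lemma \ref{scales}. For $\mu_{jl}$-almost every $u$ we have $\langle a_l,u\rangle>U_j(u)$, so
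\[
\PP(\xi(u)\ge0)\le\PP(s_Y(u)\ge\langle a_l,u\rangle)<\eta_j.
\]
This is hypothesis (i). Apply the lemma and sum over the cells. The polytope $K_N=\conv\{a_1,\dots,a_N\}$ satisfies
\begin{equation}\label{KN}
\gamma\{s_{K_N}>U_j+1/N\}\le\sum_{l:\lambda_l>0}\lambda_l|\mu_{jl}|\le(C_1+1)W_j^{-1/2}\le\exp(-2^{j+1}).
\end{equation}

\textbf{Step II: the limit.}
By \eqref{KN}, every $a\in K_N$ satisfies $\gamma\{u:\langle a,u\rangle>R\|u\|+1\}\le e^{-2}$. The left side tends to $1/2$ as $\|a\|\to\infty$, so the $K_N$ are uniformly bounded. By Blaschke's selection theorem, a subsequence converges to some $K\in\Kc$.

We have $s_K(x_l)\ge Q(x_l)$ for every $l$. Thus $\PP(s_Y(u)\le s_K(u))\ge3/4$ on a dense subset of $\Sp$, and everywhere by upper semicontinuity.

The set $\{\tau<\eta_j\}$ is the cone $\{s_K>U_j\}$. By \eqref{KN} and Fatou's lemma, its measure is at most $\exp(-2^{j+1})$. This gives $\V\{\tau<q_i\}\le e^{-i}$ for $2^j\le i<2^{j+1}$, $i\le p$. For $j=J$ the measure is zero, because $W_J\to\infty$. The set is open, hence empty, and so $\tau\ge\eta_J\ge q_p$.
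\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}(a)]
Take $c=c_0/2$ and $d=\lceil\log m\rceil$. Put $q_i'=q_{\max\{1,i-d\}}$ for $i\le p$. Then $\sum_iq'_i\le2\kappa_m(q)\le c_0$. Apply Proposition \ref{sets} with $q'$ to each $\X_{\alpha_l}$, obtaining $K_l$ and $\tau_l$. Define a fuzzy set with the same grades by
\begin{equation}\label{nest}
A_{\alpha_j}=\conv\bigcup_{l\ge j}K_l.
\end{equation}
For each $u$, we have $s_A(u,\alpha_j)=s_{K_l}(u)\ge s_{K_j}(u)$ for some $l\ge j$, and $\X_{\alpha_l}\subset\X_{\alpha_j}$. Therefore
\begin{equation}\label{tails}
\PP(s_\X(u,\alpha_j)\le s_A(u,\alpha_j))\ge\tfrac34,\qquad
\PP(s_\X(u,\alpha_j)\ge s_A(u,\alpha_j))\ge\min_l\tau_l(u).
\end{equation}
Hence $H_u\ge q'_p\ge q_p$ for all $u$. If $i+d\le p$, then $\V\{H_u<q_i\}\le me^{-i-d}\le e^{-i}$. If $i+d>p$, then $q_i\le q'_p$ and the set is empty.
\end{proof}

We turn to the obstructions. The first one lives on a single orthant. A convex set must either omit a sizeable part of one of $n$ cones, or include a sizeable part of one more cone. The size attached to the $i$th cone does not depend on $n$.

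\begin{lemma}\label{orthant}
Let $n\ge2$ and $p\ge2n+2$, and let $\pi$ be the product of $p$ standard exponential laws on $\R_+^p$. There are linear functionals $f_1,\dots,f_n$ with the following property. Put
\[
O_0=\{f_l>0\text{ for all }l\},\qquad O_i=\{f_l<0\text{ for all }l\ne i\}\quad(1\le i\le n).
\]
For every convex $C\subset\R^p_+$, either $\pi(O_i\setminus C)\ge\frac12e^{-31i}$ for some $i\ge1$, or $\pi(O_0\cap C)\ge\frac12e^{-31n}$.
\end{lemma}

\begin{proof}
Call two of the coordinates $t$ and $s$. Let $z_1,\dots,z_n$ be the differences of $n$ disjoint pairs of the other coordinates. They are independent, with density $e^{-|z|}/2$. Define
\[
f_l=z_l+s-2t(1+\log l).
\]
Let $B_i\subset O_i\cap\R^p_+$ be the convex set on which $1\le t\le2$, $\sigma:=s-2t(1+\log i)\in[-2,-1]$, and
\[
-(l/i)^2\le f_l<0\ \ (l<i),\qquad f_i\ge13i,\qquad-8\log(l/i)-3\le f_l<0\ \ (l>i).
\]

We claim that $\pi(B_i)\ge e^{-31i}$. The admissible pairs $(t,s)$ form a subset of $\R_+^2$ of area one on which $t+s\le5i$. They have probability at least $e^{-5i}$. Fix such a pair and write $f_l=z_l+\sigma-\theta_l$, where $\theta_l=2t\log(l/i)$. We use the inequalities
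\begin{equation}\label{sums}
\sum_{l<i}\log(i/l)\le i,\qquad\sum_{l>i}(i/l)^2\le i.
\end{equation}
\begin{itemize}
\item For $l<i$, the variable $z_l$ must lie in an interval of length $(l/i)^2$ on which $|z_l|\le2+4\log(i/l)$. This has probability at least $e^{-3}(l/i)^6$. The product over $l<i$ is at least $e^{-9i}$.
\item For $l=i$, it suffices that $z_i\ge13i+2$. This has probability at least $e^{-16i}$.
\item For $l>i$, it suffices that $|z_l|<\theta_l+1$. This has probability $1-e^{-\theta_l-1}\ge\exp(-(i/l)^2)$. The product over $l>i$ is at least $e^{-i}$.
\end{itemize}
The claim follows.

If $y_i\in B_i$ for each $i$, then \eqref{sums} gives, for every $l$,
\[
\sum_if_l(y_i)\ge13l-\sum_{i<l}\bigl(8\log(l/i)+3\bigr)-\sum_{i>l}(l/i)^2\ge l>0.
\]
Suppose that the first alternative fails. Then $\pi(B_i\cap C)\ge\frac12e^{-31i}$ for every $i$. The Minkowski average of the sets $B_i\cap C$ lies in $O_0\cap C$, so \eqref{pl} gives the second alternative.
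\end{proof}

Next we place a copy of this obstruction in every cell of a fine triangulation of the sphere.

\begin{lemma}\label{tile}
Let $n\ge2$ and $p\ge2n+2$. There are subdivisions of $\R^p$ into finitely many simplicial cones $\Gamma$, with traces on $\Sp$ of arbitrarily small diameter, and polytopes $Y_1,\dots,Y_n$ with $0$ in their interiors, such that the following holds. For every $K\in\Kc$ and every $\Gamma$, there are an index $i\le n$ and a set $E_\Gamma\subset\Gamma$, which is a set difference of two convex cones, with
\[
\V(E_\Gamma)\ge\tfrac18e^{-31i}\,\V(\Gamma).
\]
On $E_\Gamma$, either $s_K>s_{Y_l}$ for all $l\ne i$, or $s_K<s_{Y_l}$ for all $l$.
\end{lemma}

Consequently, if $Y=Y_l$ with probability $w_l$, then $s_K(u)$ has univariate depth at most $w_i$ in the law of $s_Y(u)$, for all $u\in E_\Gamma$.

\begin{proof}
Let $P$ be the convex hull of a sufficiently fine net of $\Sp$ in general position. It is a simplicial polytope with facets as small as we wish, and it contains the ball of radius $2^{-1/p}$ about $0$. Let the $\Gamma$ be the cones over its facets, and let $\langle g_\Gamma,\cdot\rangle=1$ be the facet equations. In the interior of $\Gamma$, we have $\langle g_\Gamma,u\rangle>\langle g_{\Gamma'},u\rangle$ for all $\Gamma'\ne\Gamma$.

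Let $\Lambda_\Gamma$ be a linear map sending the vertices of the facet to the standard basis, so that $\Lambda_\Gamma\Gamma=\R^p_+$. For $u\in\Gamma$,
\[
2^{-1/p}\|\Lambda_\Gamma u\|_1\le\|u\|\le\|\Lambda_\Gamma u\|_1.
\]
For a cone $E\subset\R_+^p$, the number $\pi(E)$ is the proportion of the volume of $\{y\in\R^p_+:\|y\|_1\le1\}$ that lies in $E$. Comparing volumes gives
\begin{equation}\label{compare}
\V(\Lambda_\Gamma^{-1}E)\ge\tfrac12\pi(E)\V(\Gamma).
\end{equation}

Define the polytopes by
\[
s_{Y_l}(u)=\max_\Gamma\bigl(\langle g_\Gamma,u\rangle+\varepsilon f_l(\Lambda_\Gamma u)\bigr).
\]
Let $\Gamma_\varepsilon$ be the convex cone of those $u\in\Gamma$ at which $\Gamma$ attains this maximum for every $l$. Each interior point of $\Gamma$ lies in $\Gamma_\varepsilon$ for all small $\varepsilon$. Choose $\varepsilon>0$ so small that every $s_{Y_l}$ is positive on $\Sp$ and $\V(\Gamma\setminus\Gamma_\varepsilon)\le\frac18e^{-31n}\V(\Gamma)$ for every $\Gamma$.

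Given $K$, apply Lemma \ref{orthant} to the convex cone $C=\Lambda_\Gamma\{u\in\Gamma:s_K(u)<\langle g_\Gamma,u\rangle\}$. In the first alternative, take $E_\Gamma=\Gamma_\varepsilon\cap\Lambda_\Gamma^{-1}(O_i\setminus C)$. In the second, take $i=n$ and $E_\Gamma=\Gamma_\varepsilon\cap\Lambda_\Gamma^{-1}(O_0\cap C)$. The inequalities between support functions hold by construction, and \eqref{compare} gives the bound on the measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{profile}(b)]
One of the following two cases holds.

\textbf{Case I: $\sum_iq_i\ge68$.}
By monotonicity, $\sum_{i\le p/34}q_{34i}\ge(68-33)/34>1$. Let $n$ be the number of positive terms in this sum, so that $n\ge2$ and $2n+2\le p$. Normalizing these terms gives a probability vector $(w_i)$ with $w_i<q_{34i}$. Let $\X$ be the indicator of $Y_i$ with probability $w_i$, where the $Y_i$ come from Lemma \ref{tile}.

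For $A\in\Fc$, apply that lemma with $K=A_1$ and sum over the cones. We obtain
\[
\sum_{i=1}^ne^{31i}\,\V\{H_u\le w_i\}\ge\frac18.
\]
If $A$ attained $q$, the left side would be at most $\sum_{i\ge1}e^{-3i}<1/8$.

\textbf{Case II: $q_1\min\{p,\log m\}\ge68$.}
Put $n=\lfloor\min\{p,\log m\}/34\rfloor$ and $\beta=e^{-34n}$. Then $n\ge2$, $2n+2\le p$, $1/n<q_1$ and $m\beta\ge1$. We apply Lemma \ref{tile} $m$ times, with successively smaller cones, obtaining polytopes $Y^j_l$ for $j\le m$. For $K^j\in\Kc$, let $E^j$ be the union of the sets $E_\Gamma$ at step $j$. It fills at least a proportion $\beta$ of every cone of that step. Put $S_j=\Sp\setminus(E^1\cup\dots\cup E^j)$, with $S_0=\Sp$.

The subdivisions must be chosen independently of the $K^j$. Suppose that the first $j$ are fixed. Every possible $S_j$ is then a Boolean combination of a bounded number of convex cones. The indicators of convex cones form a totally bounded subset of $L^1(\V)$, by Blaschke's theorem applied in the unit ball. So the possible indicators $\mathbf 1_{S_j}$ also form a totally bounded set.

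Let $\Pi$ be the operator of averaging over the cells of a partition of $\Sp$. It is a contraction of $L^1(\V)$ and converges strongly to the identity as the diameters tend to zero. The convergence is uniform on totally bounded sets. We can therefore choose subdivision $j+1$ so that $\|\Pi\mathbf 1_{S_j}-\mathbf 1_{S_j}\|_1\le1/(10m)$ for every possible $S_j$. Then
\[
\V(S_j\cap E^{j+1})\ge\int_{E^{j+1}}\Pi\mathbf 1_{S_j}\,d\V-\frac1{10m}\ge\beta\,\V(S_j)-\frac1{10m}.
\]
It follows that $\V(S_m)\le(1-\beta)^m+\frac1{10}<\frac12$ for all $K^1,\dots,K^m$.

All the polytopes contain $0$ in their interiors. So there are $t_j>0$ with $t_{j+1}Y_l^{j+1}\subset t_jY_l^j$ for all $j<m$ and all $l$. Let $I$ be uniform on $\{1,\dots,n\}$, and define $\X$ with grades $j/m$ by $\X_{j/m}=t_jY_I^j$. Given $A\in\Fc$, take $K^j=t_j^{-1}A_{j/m}$. Outside $S_m$ we have $H_u\le1/n<q_1$. Thus $\V\{H_u<q_1\}>1/2>e^{-1}$, and $A$ does not attain $q$.
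\end{proof}

\begin{proof}[Proof of Corollary \ref{single}]
Put $d=\min\{p,\log(m/\delta)\}$. Consider the profile with $q_i=\eta$ for $i\le\min\{k,p\}$ and $q_i=0$ otherwise.

For $k=\lceil\log(1/\delta)\rceil$, its cost is at most $3\eta d$. If $\eta=c/(3d)$, Theorem \ref{profile}(a) gives $\V\{H_u<\eta\}\le\delta$. When $k\ge p$, this comes from the bound on $D_{FT}$.

For $k=\lfloor\log(1/\delta)\rfloor\ge1$, the cost is at least $\eta d/2$, and every $A$ with $\V\{H_u<\eta\}\le\delta$ attains the profile. If such an $A$ always exists, Theorem \ref{profile}(b) gives $\eta d/2<136$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{test}]
Suppose that $\int\varphi<\infty$. Choose $b$ with $2(1+\log m)\int(\varphi-b)_+\le c$, and put $q_i=\nu\{\varphi>b+i/2\}$ for $i\ge1$. Then $\sum_iq_i\le2\int(\varphi-b)_+$, so $(q_1,\dots,q_p)$ has cost at most $c$ for every $p$. Let $A$ be given by Theorem \ref{profile}(a).

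By continuity, $\varphi(t)>b+i/2$ implies $t<q_i$. Hence $\V\{\varphi(H_u)>b+i/2\}\le e^{-i}$ for all $i\ge1$, the set being empty for $i>p$. Therefore
\[
D_\varphi(A;\X)^{-1}\le\sum_{i\ge0}e^{b+(i+1)/2-i},
\]
and this bound does not depend on $p$ or $\X$.

Conversely, suppose that the infimum exceeds $e^{-b}$, and put $q_i=\nu\{\varphi>b+i\}$. By Markov's inequality, every $A$ with $D_\varphi(A;\X)\ge e^{-b}$ attains $(q_1,\dots,q_p)$. Theorem \ref{profile}(b) gives $\sum_{i\le p}q_i<136$ for every $p$. Hence $\int(\varphi-b-1)_+\le136$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{medians}]
Replacing $A$ by the fuzzy set with grades $\alpha_j$ and levels $A_{\alpha_j}$ does not decrease any $H_u$. So there is a maximizing sequence $A^N$ with these grades. The supremum of $D_\varphi$ is positive, by Theorem \ref{profile}(a) with a small constant profile.

Suppose that the sequence is unbounded. Along a subsequence, $s_{A^N}(u,\alpha_1)\to\infty$ on an open hemisphere, where $H_u(A^N;\X)\to0$. Fatou's lemma then gives $D_\varphi(A^N;\X)\to0$, which is impossible. So a subsequence converges at each of the $m$ levels. Its limit is a maximizer, by the semicontinuity of $H_u$ in $A$ and Fatou's lemma.

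Finally, $D_\varphi\le e^{-\varphi(1/2)}$, with equality exactly when $\{H_u<1/2\}$ is null. That set is open, so equality holds exactly for support medians.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Put $k=\lfloor c_0/(2\eta)\rfloor$, $m=\lceil\sqrt r\,e^{k/2}\rceil$, and $\alpha_j=j/m$ for $0\le j\le m$. Apply Proposition \ref{sets} to each $\X_{\alpha_j}$, with $q_i=2\eta$ for $i\le\min\{k,p\}$ and $q_i=0$ otherwise. Define $A_{\alpha_j}$ by \eqref{nest}, and interpolate between consecutive levels by Minkowski convex combinations. The resulting family is nested and continuous, so it defines $A\in\Fc$.

Fix $u$ and put $Z(\alpha)=s_\X(u,\alpha)-s_A(u,\alpha)$. By \eqref{tails}, outside a set of directions of measure at most $(m+1)e^{-k}$,
\[
\PP(Z(\alpha_j)\le0)\ge\tfrac34\quad\text{and}\quad\PP(Z(\alpha_j)\ge0)\ge2\eta\qquad\text{for all }j.
\]
Consider such a direction. All but at most $2r$ of the intervals $[\alpha_j,\alpha_{j+1}]$ lie within one piece. On such an interval $Z$ is affine, and it is non-positive at both ends with probability at least $1/2$. If it is also non-negative at both ends with probability at least $\eta$, then $H_{u,\alpha}\ge\eta$ throughout the interval.

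Otherwise, both events $\{Z(\alpha_j)\ge0>Z(\alpha_{j+1})\}$ and $\{Z(\alpha_j)<0\le Z(\alpha_{j+1})\}$ have probability at least $\eta$. Let $Z'$ be an independent copy of $Z$. With probability at least $\eta^2$, the difference $Z-Z'$ has strictly opposite signs at the two ends. This difference does not involve $A$, so it is affine on each piece and changes sign at most once there. Taking expectations, at most $r/\eta^2$ intervals are of this kind.

The exceptional pairs therefore have measure at most
\[
(m+1)e^{-k}+\frac{2r+r\eta^{-2}}m\le\sqrt r\,(5+\eta^{-2})e^{-k/2}\le C'\sqrt r\,e^{-c_0/(8\eta)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{simplicial}]
Apply Theorem \ref{linear} with $\eta=p^{-1/2}$. By \eqref{ms},
\[
1-D_{mS}(A;\X)\le2e^{-\sqrt p}+2C'\sqrt r\,e^{-c'\sqrt p}.
\]
For the second assertion, put $n=\lfloor\sqrt p\rfloor\ge3$, so that $2n+2\le p$. Let $\X$ be uniform on the polytopes of Lemma \ref{tile}. For every $A$ and every $\alpha$, we have $\V\{u:H_{u,\alpha}\le1/n\}\ge e^{-34n}$. Moreover,
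\[
(1-1/n)^{p+1}\ge\exp\Bigl(-\frac{(n+1)^2}{n-1}\Bigr)\ge e^{-3n}.
\]
The first inequality in \eqref{ms} gives $1-D_{mS}(A;\X)\ge e^{-37\sqrt p}$.
\end{proof}

\section{Discussion}\label{disc}

The non-existence of support medians observed in \cite{GNT} can now be quantified. With a fixed number of grades, increasing the dimension does not force the depth to vanish on any fixed fraction of the directions. With unrestricted grades it does. The quantity $\min\{p,\log(m/\delta)\}$ describes the whole transition. For fixed $m$ and integrable $\varphi$, the medians of Proposition \ref{medians} coincide with the support medians whenever these exist, and they obey a dimension-free bound in every case.

The results have three limitations. First, the constants have not been optimized, and the value of $c$ given by the proof is too small to be used numerically. Second, the lower bounds use polytopes with many vertices. They establish optimality over the stated classes, and not over smaller ones such as random vectors.

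Third, Theorem \ref{profile}(b) shows that the number of grades matters when a direction must be good at every level. It does not decide whether the factor $\sqrt r$ is needed in Theorem \ref{linear}, where the levels are averaged. Whether that theorem extends to arbitrary fuzzy random variables remains open.

\begin{thebibliography}{99}

\bibitem{ABMT} Adiprasito, K., B\'ar\'any, I., Mustafa, N.H. \& Terpai, T. (2020). Theorems of Carath\'eodory, Helly, and Tverberg without dimension. Discrete \& Computational Geometry 64, 233--258.

\bibitem{AT} Alonso de la Fuente, M. \& Ter\'an, P. (2021). Joint measurability of mappings induced by a fuzzy random variable. Fuzzy Sets and Systems 424, 92--104.

\bibitem{BT} Bourgain, J. \& Tzafriri, L. (1987). Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel Journal of Mathematics 57, 137--224.

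\bibitem{BLO} Briend, S., Lugosi, G. \& Oliveira, R.I. (2023). On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657.

\bibitem{CW} Carbery, A. \& Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Mathematical Research Letters 8, 233--248.

\bibitem{CLM} Cascos, I., Li, Q. \& Molchanov, I. (2021). Depth and outliers for samples of sets and random sets distributions. Australian \& New Zealand Journal of Statistics 63, 55--82.

\bibitem{CN} Cuesta-Albertos, J.A. \& Nieto-Reyes, A. (2008). The random Tukey depth. Computational Statistics \& Data Analysis 52, 4979--4988.

\bibitem{CF} Cuevas, A. \& Fraiman, R. (2009). On depth measures and dual statistics. A methodology for dealing with general data. Journal of Multivariate Analysis 100, 753--766.

\bibitem{CSS} Cule, M., Samworth, R. \& Stewart, M. (2010). Maximum likelihood estimation of a multi-dimensional log-concave density. Journal of the Royal Statistical Society B 72, 545--607.

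\bibitem{Dyc} Dyckerhoff, R. (2004). Data depths satisfying the projection property. Allgemeines Statistisches Archiv 88, 163--190.

\bibitem{GNT1} Gonz\'alez-De La Fuente, L., Nieto-Reyes, A. \& Ter\'an, P. (2022). Statistical depth for fuzzy sets. Fuzzy Sets and Systems 443, 58--86.

\bibitem{GNT2} Gonz\'alez-De La Fuente, L., Nieto-Reyes, A. \& Ter\'an, P. (2023). Simplicial depths for fuzzy random variables. Fuzzy Sets and Systems 471, 108678.

\bibitem{GNT} Gonz\'alez-De La Fuente, L., Nieto-Reyes, A. \& Ter\'an, P. (2023). Statistical depth and support medians for fuzzy data. arXiv:2310.13478.

\bibitem{Grz} Grzegorzewski, P. (1998). Statistical inference about the median from vague data. Control and Cybernetics 27, 447--464.

\bibitem{Mol} Molchanov, I. (2017). Theory of Random Sets, 2nd edition. Springer, London.

\bibitem{Pre} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum (Szeged) 34, 335--343.

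\bibitem{Rado} Rado, R. (1946). A theorem on general measure. Journal of the London Mathematical Society 21, 291--300.

\bibitem{RDL} Ramsay, K., Durocher, S. \& Leblanc, A. (2019). Integrated rank-weighted depth. Journal of Multivariate Analysis 173, 51--69.

\bibitem{Sin} Sinova, B., Gil, M.\'A., Colubi, A. \& Van Aelst, S. (2012). The median of a random fuzzy number. The 1-norm distance approach. Fuzzy Sets and Systems 200, 99--115.

\end{thebibliography}
\end{document}
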